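# Convergence of bounded interior point iterates for analytic constraints and almost every objective, without regularity assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Sun showed that line search interior point methods can find stationary points of nonlinear programs without regularity assumptions. In the irregular cases their conclusion concerns only one limit point and does not involve the objective. We prove convergence of the whole sequence when the constraints are real analytic. Let $f$ be any $C^2$ function. For almost every vector $v$, every bounded run of a line search interior point $\ell_1$-penalty method on the objective $f(x)+v^\top x$ converges, provided that the Hessian approximations are bounded and uniformly positive definite. The barrier and penalty parameters may be updated adaptively, subject to mild rules. The limit is a KKT point, a Fritz John point or an infeasible stationary point. A bounded region contains only finitely many possible limits, and the outer iterates obey a Hölder error bound. The constraints are not perturbed, so the problem may be infeasible or have no KKT point. A polynomial example with one linear constraint shows that the method can cycle for exceptional $v$. If $f$ is also analytic, a random linear term with a slowly vanishing weight gives almost sure convergence on the unperturbed problem, under the same boundedness assumptions.

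**Key words:** nonlinear programming, interior point methods, convergence of iterates, generic properties

## 1. Introduction

We study the nonlinear program

$$\min\ f(x)\quad\text{s.t.}\quad c(x)\le 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. Equalities are included as pairs of inequalities. An interior point method (IPM) approximately solves

$$\min\ f(x)-\mu\sum_{i=1}^m\ln y_i\quad\text{s.t.}\quad c(x)+y=0 \tag{1.2}$$

for a sequence of values $\mu\to0$.

Wächter and Biegler [17] showed that line search IPMs whose steps satisfy the linearized constraints can stall at infeasible points of a well-posed problem. The trust region method of Byrd, Gilbert and Nocedal [8] avoids this, and Liu and Sun [13] gave conditions under which a line search suffices. They fix $\mu$ and assume bounded iterates and bounded, uniformly positive definite Hessian approximations. They prove that all limit points are KKT points of (1.2), or some limit point is feasible with dependent active gradients, or some limit point is infeasible and stationary for the constraint violation.

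This leaves two questions. Does the sequence converge? And what has been found in the last two cases, which do not mention $f$? For the problem

$$\min\ v_1x_1+v_2x_2+\tfrac12x_2^2\quad\text{s.t.}\quad x_1^2\le0, \tag{1.3}$$

the second alternative accepts every feasible point, and there is no KKT point unless $v_1=0$.

The usual tool for the first question is the Kurdyka–Łojasiewicz inequality [3]. It is normally applied to a fixed merit function; in [7], a constraint qualification makes the penalty parameter eventually constant. For variable smoothing methods, Tao has given counterexamples [15] and convergence results under conditions on the schedule [16]. Basu and Mohammad-Nezhad [4] study the convergence of exact critical paths of the barrier function. An actual IPM follows no exact path, and the times at which it changes its parameters depend on the run.

We address both questions when $c$ is real analytic. Write

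$$f_v(x)=f(x)+v^\top x,\qquad V(x)=\sum_{i=1}^m\max\{c_i(x),0\}.$$

We analyze a line search IPM under the boundedness assumptions of [13] and mild rules on its parameters (Assumption 2.2). Our main result, Theorem 4.4, gives a null set of vectors $v$ that depends only on $f$ and $c$. Outside this set, every such run on the objective $f_v$ converges to a single point, which is

(a) a KKT point of (1.1), or

(b) a Fritz John point, at which the active gradients are positively linearly dependent, or

(c) an infeasible stationary point of $V$.

In all three cases the limit is a critical point of $f_v$ on one of a family of manifolds determined by the constraints. A bounded region contains only finitely many possible limits, and the outer iterates satisfy a Hölder error bound. The objective need not be analytic or satisfy any Łojasiewicz inequality. As (1.3) shows, the choice of $v$ does not restore regularity.

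Several ideas come from earlier work. Spingarn and Rockafellar [14] and Bolte, Hochart and Pauwels [6] obtain regularity by perturbing the constraints. Drusvyatskiy, Ioffe and Lewis [10] prove that a semialgebraic problem with a generic linear term has finitely many critical points, defined through the normal cone of the feasible set. We use the same kind of Sard argument. However, without a constraint qualification, limits of approximate KKT points need not be critical in their sense. The complementarity condition that we use is that of Andreani, Martínez and Svaiter [2], who derived it for augmented Lagrangian methods from a Łojasiewicz inequality. Lemma 3.1(i) is a real counterpart of a fact from the theory of holonomic systems: limits of logarithmic differentials with vanishing exponents form a Lagrangian set (see Kashiwara and Kawai [12]). We give a direct proof of the version that we need.

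Section 2 states the algorithm and shows that it can cycle, so that "almost every" cannot be replaced by "every". Section 3 describes the possible limit points, and Section 4 proves convergence. Section 5 treats every analytic objective by means of a vanishing linear term. Section 6 applies the analysis to other IPMs.

## 2. The algorithm and an example

Let $A(x)=\nabla c(x)\in\mathbb R^{n\times m}$, $J(x)=\{i:c_i(x)>0\}$ and $c_J=\sum_{i\in J}c_i$. Then $V(x)=c_{J(x)}(x)$. Following Gould, Orban and Toint [11], we add elastic variables $s$ to (1.2) and use the merit function

$$F(x;\rho,\mu)=f(x)+\min_{y,s>0}\Big\{\sum_{i=1}^m(\rho s_i-\mu\ln y_i-\mu\ln s_i):\ c(x)+y-s=0\Big\}. \tag{2.1}$$

The minimizer is determined by $s_i-y_i=c_i$ and $1/y_i+1/s_i=\rho/\mu$. Explicitly,

$$y_i=\frac\mu\rho-\frac{c_i}2+\sqrt{\frac{\mu^2}{\rho^2}+\frac{c_i^2}4},\qquad s_i=y_i+c_i. \tag{2.2}$$

Put

$$\lambda_i=\frac{\mu}{y_i}=\rho-\frac\mu{s_i}\in(0,\rho),\qquad D_i=\frac{d\lambda_i}{dc_i}=\frac{\mu}{y_i^2+s_i^2},\qquad D=\operatorname{diag}(D_i). \tag{2.3}$$

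Then $F$ is $C^2$ in $x$ and $\nabla F=\nabla f+A\lambda$. We write $F_j=F(\,\cdot\,;\rho_j,\mu_j)$.

**Algorithm 2.1**

*Step 1.* Choose $x^0\in\mathbb R^n$, $\sigma\in(0,1/2)$, $\beta\in(0,1)$, $\kappa\ge2$, $\mu_1,\varepsilon_1\in(0,1)$ and a positive integer $\rho_1$. Set $k:=0$, $j:=1$.

*Step 2.* Evaluate (2.2)–(2.3) at $x^k$ with $(\rho,\mu)=(\rho_j,\mu_j)$. If $\|\nabla F_j(x^k)\|\le\varepsilon_j$, go to Step 5.

*Step 3.* Choose a symmetric positive definite $B_k$ and solve the primal-dual system

$$B_kd^k+A\,d_\lambda^k=-(\nabla f+A\lambda),\qquad A^\top d^k-D^{-1}d^k_\lambda=0. \tag{2.4}$$

*Step 4.* Let $\alpha_k$ be the largest of $1,\beta,\beta^2,\dots$ such that

$$F_j(x^k+\alpha_kd^k)\le F_j(x^k)+\sigma\alpha_k\nabla F_j(x^k)^\top d^k .$$

Set $x^{k+1}:=x^k+\alpha_kd^k$, increase $k$ by one and go to Step 2.

*Step 5.* Set $\hat x^j:=x^k$ and $x^{k+1}:=x^k$. Choose $\mu_{j+1},\varepsilon_{j+1}\in(0,1)$ and an integer $\rho_{j+1}\in[\rho_j,\kappa\rho_j]$, with $\rho_{j+1}>\rho_j$ if $V(\hat x^j)>\varepsilon_j$. Increase $k$ and $j$ by one and go to Step 2.

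We call the iterations with a given $j$ *stage $j$*, and we call $\hat x^j$ an *outer iterate*. All choices may depend on the history of the run.

**Assumption 2.2**

1. $c$ is real analytic and $f$ is $C^2$ on $\mathbb R^n$.
2. The sequence $\{x^k\}$ is bounded.
3. $\nu_2I\preceq B_k\preceq\nu_1I$ for some constants $\nu_1\ge\nu_2>0$.
4. $\varepsilon_j\to0$, $\mu_j\to0$ and $\mu_j\ln\rho_j\to0$.

**Remark 1.** Let $G_k=B_k+ADA^\top$ and $\theta_k=((d^k)^\top G_kd^k)^{1/2}$. By (2.4), $G_kd^k=-\nabla F_j(x^k)$. Since $\alpha_k\le1$, Step 4 gives

$$F_j(x^k)-F_j(x^{k+1})\ge\sigma\alpha_k\theta_k^2\ge\sigma\max\big\{\sqrt{\nu_2}\,\theta_k\|x^{k+1}-x^k\|,\ \nu_2\|x^{k+1}-x^k\|^2\big\}. \tag{2.5}$$

In a stage with bounded iterates, $G_k$ is bounded and $\alpha_k$ is bounded away from zero. If such a stage were infinite, (2.5) would force $\nabla F_j(x^k)\to0$. So it is finite.

**Remark 2.** Let $\delta_i=\lambda_i-\rho=-\mu/s_i$ for $i\in J(x)$, and $\delta_i=\lambda_i=\mu/y_i$ otherwise. We have $s_i\ge c_i$ and $y_i\ge-c_i$. Hence

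$$\nabla F=\nabla f+\rho\sum_{i\in J(x)}\nabla c_i+A\delta,\qquad |\delta_ic_i|\le\mu,\qquad D_ic_i^2\le\mu. \tag{2.6}$$

Also $s_i-\max\{c_i,0\}=\min\{y_i,s_i\}\in(\mu/\rho,\,2\mu/\rho]$. So on every bounded set

$$|F-f-\rho V|\le C\mu\big(1+\ln(\rho/\mu)\big). \tag{2.7}$$

The following example, in the variables $x=(u,z,w)$, shows that Assumption 2.2 alone does not give convergence:

$$\min\ w+Q\quad\text{s.t.}\quad-w\le0,\qquad Q=16\big((z-2uw)^2-w^2\big)^2+w^2(z-uw)^2. \tag{2.8}$$

Its solutions are the points $(u,0,0)$. Linear independence and strict complementarity hold at each of them.

**Proposition 2.3** *Apply Algorithm 2.1 to (2.8) with $B_k=I$, $\rho_j=3$, $\mu_j=3^{-j}\mu_0$, $\varepsilon_j=\mu_j^5$ and $x^0=(1,\mu_0/2,\mu_0/2)$. If $\mu_0$ is small enough, then Assumption 2.2 holds and $\hat x^j=((-1)^j,0,0)+O(\mu_j)$.*

*Proof.* For $w\ne0$ we have $Q=w^4\Gamma$, where

$$\Gamma=16(\zeta^2-1)^2+(\zeta+u)^2,\qquad \zeta=z/w-2u .$$

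Consider a stage with barrier parameter $\mu$. Below, $b>0$ and the $O(\cdot)$ constants do not depend on $\mu$. We have $F=P(w)+Q$ with $P(w)=\mu P_1(w/\mu)+\text{const}$. Here $P_1$ is coercive and independent of $\mu$, and $P_1''$ is positive and bounded. The derivative $P'=1-\lambda$ vanishes at $\bar w=\mu/2$. Put $U=P(w)-P(\bar w)$ and $E=U+Q$. Both $U$ and $Q$ are nonnegative, and $E$ decreases during the stage.

At $(u,z/w)=(1,3)$ we have $\zeta=1$ and $\Gamma=4$. Fix $\eta>0$ so that $\zeta>0$ and $\Gamma<4.5$ within distance $3\eta$ of this point. Let $X=(u,z/\bar w,w/\bar w)$. We claim that, for small $\mu$, a stage that starts with $X$ within $\eta$ of $(1,3,3)$ ends with $X=(-1,-1,1)+O(\mu)$. The next stage divides $\bar w$ by 3, and the problem is symmetric under $(u,z)\mapsto(-u,-z)$. So the proposition follows from the claim by induction.

*First phase.* Consider the initial iterations, for as long as $U>\mu^5$ and $(u,z/\bar w)$ is within $2\eta$ of $(1,3)$. Since $U\le E=O(\mu)$, the ratio $w/\mu$ stays in a fixed compact interval. Therefore

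$$Q=O(\mu^4),\qquad \nabla Q=O(\mu^3),\qquad b/\mu\le D=P''=O(1/\mu),\qquad (P')^2\ge bU/\mu>b\mu^4 .$$

It follows that the test in Step 2 fails and that $\theta_k^2\ge(\partial_wF)^2/(1+D)\ge bU$, after decreasing $b$. Moreover $d^k=O(\mu)$, and $\nabla^2F\preceq O(1)G_k$ along $[x^k,x^k+d^k]$. So $\alpha_k$ is bounded below independently of $\mu$.

Because $E\le U+O(\mu^4)=O(U/\mu)$, each step multiplies $E$ by at most $1-b\mu$. The phase therefore lasts $O(\mu^{-1}\ln(1/\mu))$ steps. Each step moves $(u,z/\bar w)$ by $O(\mu^2)$, so the total movement is less than $\eta$ for small $\mu$. Hence the phase ends because $U\le\mu^5$. At that point $w=\bar w+O(\mu^3)$, $\zeta>0$ and $E\le5\bar w^4$.

*Second phase.* Wherever $E\le5\bar w^4$, we have $w=\bar w+O(\mu^{5/2})$ and $\Gamma\le6$. There $u$ and $z/w$ are bounded and $|\zeta|>1/2$. A step between two such points changes $(u,z)$ by $O(\mu^3)$ and $w$ by $O(\mu^{5/2})$, so it changes $\zeta$ by $o(1)$. Thus $\zeta>1/2$ for the rest of the stage, which is finite by Remark 1.

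At its end, $|\partial_uF|,|\partial_zF|\le\mu^5$. So the gradient of $\Gamma$ with respect to $(u,\zeta)$ is $O(\mu)$. This gives $\zeta+u=O(\mu)$ and $\zeta(\zeta^2-1)=O(\mu)$. Hence $(u,\zeta)=(-1,1)+O(\mu)$, which proves the claim. ∎

## 3. Limit points without regularity assumptions

We call a set or map *definable* if it is globally subanalytic [9]. This class contains the semialgebraic sets and the restrictions of analytic functions to closed balls and cubes. It is closed under first-order definitions. We use three standard facts [5, 9].

- A definable set is a finite disjoint union of definable analytic manifolds.
- If $Z\neq\emptyset$ is definable, then $\dim(\overline Z\setminus Z)<\dim Z$.
- A definable function that tends to $0$ as $t\downarrow0$ is $O(t^\gamma)$ for some $\gamma>0$.

The first fact and Sard's theorem show that the critical values of a definable analytic map into a $d$-dimensional manifold form a set of dimension less than $d$.

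We also use Hironaka's theorem in the form given in [5, Corollary 4.9]. *If $h\not\equiv0$ is analytic on $\mathbb R^n$, there are an $n$-dimensional analytic manifold $M$ and a proper surjective analytic map $\pi:M\to\mathbb R^n$ with the following property. Near each point of $M$, in suitable coordinates, $h\circ\pi$ is a monomial times a nonvanishing analytic function.*

Fix a closed ball $K$. A *partition* of $K$ means a finite partition into definable analytic manifolds. Given a partition, let $N_x$ be the normal space at $x$ to the manifold that contains $x$, and put

$$\mathcal N=\{(x,p):x\in K,\ p\in N_x\},\qquad \mathcal C(g)=\{x\in K:\nabla g(x)\in N_x\}.$$

The next lemma takes the place of a constraint qualification. It allows unbounded multipliers.

**Lemma 3.1** *Let $h_1,\dots,h_N$ be analytic on $\mathbb R^n$. There are a partition of $K$ and constants $C,\gamma,\eta>0$ with the following properties.*

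*(i) Suppose that $x^j\in K$, $x^j\to\bar x$ and $\sum_iw_i^j\nabla h_i(x^j)\to\bar p$, and that $w_i^jh_i(x^j)\to0$ for every $i$. Then $\bar p\in N_{\bar x}$.*

*(ii) If $x\in K$, $w\in\mathbb R^N$, $p=\sum_rw_r\nabla h_r(x)$ and $|h_i(x)|\le\eta$, then*

$$|w_ih_i(x)|\le C\Big(|h_i(x)|^\gamma\|p\|+\sum_{r\ne i}|w_rh_r(x)|\Big). \tag{3.1}$$

*Proof.* Functions that vanish identically can be discarded. Apply Hironaka's theorem to the product of the others. Analytic germs factor uniquely, so each factor is locally a monomial times a unit in the same coordinates. Hence the compact set $\pi^{-1}(K)$ is covered by finitely many open coordinate cubes $W$ on which

$$h_i(\pi(z))=u_i(z)\,z^{a_i}.$$

Here $\pi$ and $u_i$ are analytic, and $u_i\neq0$, on a neighborhood of $\overline W$. For $L\subset\{1,\dots,n\}$, let $W_L$ be the set of $z\in W$ whose vanishing coordinates are exactly those indexed by $L$.

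We first construct a partition such that, for all $W$ and $L$ and every member $S$,

$$z\in W_L,\ \pi(z)\in S\quad\Longrightarrow\quad T_{\pi(z)}S\subset\operatorname{span}\{\partial_l\pi(z):l\notin L\}. \tag{3.2}$$

Suppose that the part of $K$ not yet treated has dimension $d$. Split it into definable analytic manifolds, and let $S$ be one of dimension $d$. Split each $W_L\cap\pi^{-1}(S)$ into definable analytic manifolds $E$. The critical values of the finitely many maps $\pi:E\to S$ form a set of dimension less than $d$. Remove its closure from $S$. What remains is open in $S$ and satisfies (3.2), because $T_zE\subset\{\xi:\xi_l=0\text{ for }l\in L\}$. After doing this for every such $S$, the untreated part has dimension less than $d$. So the process ends.

Now let $x=\pi(z)$ with $z\in W$, and let $p=\sum_iw_i\nabla h_i(x)$. Applying $z_l\partial_l$ to $\sum_iw_i\,h_i\circ\pi$ gives

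$$z_l\,p^\top\partial_l\pi(z)=\sum_i\Big(a_{il}+z_l\frac{\partial_lu_i(z)}{u_i(z)}\Big)w_ih_i(x). \tag{3.3}$$

The coefficients in parentheses are uniformly bounded.

For (i), choose $z^j\in\pi^{-1}(x^j)$ and pass to a subsequence with $z^j\to\bar z\in W_L$ for some $W$ and $L$. The right side of (3.3) tends to zero. For $l\notin L$ we have $\bar z_l\ne0$, so $\bar p^\top\partial_l\pi(\bar z)=0$. By (3.2), $\bar p\in N_{\bar x}$.

For (ii), take $\eta$ smaller than all values of all $|u_i|$, so that $a_i\ne0$. Among the $l$ with $a_{il}\ge1$, choose one with the smallest $|z_l|$. Then $|z_l|^{|a_i|}\le|h_i(x)|/|u_i(z)|$. Hence $|z_l|\le C|h_i(x)|^\gamma$, where $1/\gamma$ is the largest degree of the monomials. If $\eta$ is small, the coefficient of $w_ih_i(x)$ in (3.3) is at least $1/2$. This gives (3.1). ∎

We now attach a partition to analytic constraints $c$. First apply Lemma 3.1 to $c_1,\dots,c_m$. Let $\mathcal V$ consist of $0$ and the critical values of all the functions $c_J$ on the members of the resulting partition. This set is finite. Then apply Lemma 3.1 again, to the list

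$$c_1,\dots,c_m,\qquad c_J-\omega\quad(J\subset\{1,\dots,m\},\ \omega\in\mathcal V). \tag{3.4}$$

Unless stated otherwise, $N_x$, $\mathcal N$ and $\mathcal C$ refer to this second partition. It depends only on $c$ and $K$.

For $\rho\ge0$ and $\delta\in\mathbb R^m$, with $1/0=\infty$, define

$$p(x,\rho,\delta)=\rho\sum_{i\in J(x)}\nabla c_i(x)+A(x)\delta,\qquad t(x,\rho,\delta)=\max_i|\delta_ic_i(x)|+\min\{1/\rho,V(x)\}.$$

**Theorem 3.2** *Let $c$ be analytic. Suppose that $x^j\in K$, $x^j\to\bar x$, $p(x^j,\rho_j,\delta^j)\to\bar p$ and $t(x^j,\rho_j,\delta^j)\to0$. Then*

$$V(\bar x)\in\mathcal V,\qquad \rho_j\big(V(x^j)-V(\bar x)\big)\to0,\qquad \bar p\in N_{\bar x}.$$

*Proof.* If $V(\bar x)=0$, the first claim is clear. Otherwise $\rho_j\to\infty$. Along a subsequence, $J(x^j)$ is a fixed set $J$, so $V(\bar x)=c_J(\bar x)$ and $-A(x^j)\delta^j/\rho_j\to\nabla c_J(\bar x)$. By Lemma 3.1(i) for the first partition, $\bar x$ is a critical point of $c_J$ on its manifold. Hence $V(\bar x)\in\mathcal V$.

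Thus $p(x^j,\rho_j,\delta^j)$ is a combination of gradients of functions in (3.4). The weights are $\delta_i^j$ on $c_i$ and $\rho_j$ on $c_{J(x^j)}-V(\bar x)$. The value of the last function at $x^j$ is $V(x^j)-V(\bar x)$, which tends to zero. For large $j$, (3.1) gives

$$\rho_j|V(x^j)-V(\bar x)|\le C\Big(|V(x^j)-V(\bar x)|^\gamma+\max_i|\delta^j_ic_i(x^j)|\Big)\to0. \tag{3.5}$$

Lemma 3.1(i) now gives $\bar p\in N_{\bar x}$. ∎

**Lemma 3.3** *Fix any partition of $K$ and let $f$ be $C^2$. For almost every $v$:*

*(i) $\mathcal C(f_v)$ is finite;*

*(ii) for each $x^*\in\mathcal C(f_v)$ there is a constant $C$ such that $\|x-x^*\|\le C\|\nabla f_v(x)+p\|$ for all $(x,p)\in\overline{\mathcal N}$ near $(x^*,-\nabla f_v(x^*))$;*

*(iii) $f_v$ takes different values at different points of $\mathcal C(f_v)$.*

*Proof.* The set $\mathcal N$ is the disjoint union of the normal bundles $\mathcal N_S$ of the members $S$. Each is a definable analytic manifold of dimension $n$. The map $H(x,p)=-\nabla f(x)-p$ is $C^1$, and $x\in\mathcal C(f_v)$ exactly when $H(x,p)=v$ for some $(x,p)\in\mathcal N$.

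The critical values of $H$ on $\mathcal N_S$ form a null set by Sard's theorem. The set $H(\overline{\mathcal N_S}\setminus\mathcal N_S)$ is also null, being the image of a set of dimension less than $n$. Take $v$ outside all these sets.

The set $H^{-1}(v)\cap\overline{\mathcal N}$ is compact. Each of its points lies in one $\mathcal N_S$ and in the closure of no other. Near such a point, $\overline{\mathcal N}$ coincides with $\mathcal N_S$, and $H$ restricts to a local diffeomorphism. This proves (i) and (ii).

Countably many local inverses of $H$ cover the regular points of all the $\mathcal N_S$. Each gives a $C^1$ branch $x(v)\in S$ of critical points, defined on an open set. The gradient of $v\mapsto f_v(x(v))$ is $x(v)$, because $\nabla f_v(x(v))$ is normal to $S$. So for two branches, the set of $v$ where the values agree but the points differ is a $C^1$ hypersurface. Removing these hypersurfaces gives (iii). ∎

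## 4. Convergence analysis of Algorithm 2.1

In this section $c$ is analytic. We begin with an arbitrary bounded sequence $\{x^j\}$, with associated $\rho_j\ge0$ and $\delta^j\in\mathbb R^m$, and consider two conditions.

**(1)** $r_j:=\|\nabla f(x^j)+p(x^j,\rho_j,\delta^j)\|\to0$ and $t_j:=t(x^j,\rho_j,\delta^j)\to0$.

**(2)** $\rho_j\le\rho_{j+1}\le\kappa\rho_j$ for some constant $\kappa$, and

$$f(x^{j+1})+\rho_{j+1}V(x^{j+1})\le f(x^j)+\rho_{j+1}V(x^j)+o(1). \tag{4.1}$$

Let $K$ be a ball that contains the sequence. By Theorem 3.2, Condition (1) places every limit point in $\mathcal C(f)$.

**Lemma 4.1** *Let $\{a_j\}$ be a bounded real sequence with $\limsup(a_{j+1}-a_j)\le0$. If its limit points lie in a set with empty interior, then it converges.*

*Proof.* Suppose that $\liminf a_j<a<\limsup a_j$. Then $a_j<a\le a_{j+1}$ for infinitely many $j$, and $a_{j+1}\to a$ along these indices. So a whole interval consists of limit points, which is a contradiction. ∎

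**Lemma 4.2** *Under Conditions (1) and (2), $V(x^j)$ converges to some $V^*$, and $\rho_{j+1}(V(x^j)-V^*)\to0$. If $f(\mathcal C(f))$ has empty interior, then $f(x^j)$ also converges. This is the case whenever $f$ is $C^n$.*

*Proof.* If $\{\rho_j\}$ is bounded, then $t_j\to0$ gives $V(x^j)\to0$. Otherwise $\rho_j\to\infty$, and (4.1) gives $V(x^{j+1})\le V(x^j)+o(1)$. The limit points of $V(x^j)$ lie in the finite set $\mathcal V$, so Lemma 4.1 applies.

Theorem 3.2, applied to convergent subsequences, gives $\rho_j(V(x^j)-V^*)\to0$. The same holds with $\rho_{j+1}\le\kappa\rho_j$ in place of $\rho_j$. Subtracting $\rho_{j+1}V^*$ from both sides of (4.1) yields $f(x^{j+1})\le f(x^j)+o(1)$. Now use Lemma 4.1 again. The last sentence is Sard's theorem on each member of the partition. ∎

**Theorem 4.3** *Let $c$ be analytic and $f$ be $C^2$. There is a null set, depending only on $f$ and $c$, such that the following holds for the objective $f_v$ whenever $v$ is outside it. Let $K$ be a ball of integer radius about the origin.*

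*(i) The finite set $\mathcal C(f_v)$ contains all limit points of all sequences in $K$ that satisfy Condition (1). There are $C,\gamma>0$ such that each of these sequences satisfies*

$$\operatorname{dist}(x^j,\mathcal C(f_v))\le C(r_j+t_j^\gamma)\quad\text{for all large }j. \tag{4.2}$$

*(ii) Every sequence in $K$ that satisfies Conditions (1) and (2) converges.*

*Proof.* Take the union, over all such balls, of the null sets in Lemma 3.3. The first claim in (i) has already been shown.

Fix $R>\max_K\|\nabla f_v\|$. Let $g(t)$ be the supremum of the distance from $(x,p(x,\rho,\delta))$ to $\mathcal N$, taken over all $x\in K$, $\rho\ge0$ and $\delta$ with $\|p(x,\rho,\delta)\|\le R$ and $t(x,\rho,\delta)\le t$. An empty supremum is zero. The function $g$ is definable and nondecreasing. By Theorem 3.2 and compactness, $g(t)\to0$ as $t\downarrow0$. Hence $g(t)=O(t^\gamma)$ for some $\gamma>0$.

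For large $j$, there is thus a point $(\tilde x^j,\tilde p^j)\in\overline{\mathcal N}$ within $O(t_j^\gamma)$ of $(x^j,p(x^j,\rho_j,\delta^j))$. It is close to $(x^*,-\nabla f_v(x^*))$ for some $x^*\in\mathcal C(f_v)$, and $\|\nabla f_v(\tilde x^j)+\tilde p^j\|\le r_j+O(t_j^\gamma)$. Lemma 3.3(ii) gives (4.2).

For (ii), $f_v(x^j)$ converges by Lemma 4.2. So all limit points belong to $\mathcal C(f_v)$ and have the same objective value. By Lemma 3.3(iii) there is only one. ∎

We can now prove the main theorem, which covers the inner iterates as well.

**Theorem 4.4** *Let $c$ be analytic and $f$ be $C^2$. There is a null set, depending only on $f$ and $c$, with the following property. If $v$ is outside it, then every run of Algorithm 2.1 on the objective $f_v$ that satisfies Assumption 2.2 converges: $x^k\to x^*$.*

*The point $x^*$ satisfies (a), (b) or (c) of Section 1. For fixed $v$, each bounded set contains only finitely many possible limits. Moreover, for some $C,\gamma>0$ and all large $j$,*

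$$\|\hat x^j-x^*\|\le C\Big(\varepsilon_j+\big(\mu_j+\min\{1/\rho_j,V(\hat x^j)\}\big)^\gamma\Big). \tag{4.3}$$

*Proof.* Exclude the null sets that Lemma 3.3 gives for all balls of integer radius about the origin and all functions $f+\rho c_J$, $\rho\in\{0,1,2,\dots\}$. Let $K$ be such a ball containing the run.

*The outer iterates.* If $\{\rho_j\}$ is bounded, it is eventually constant, and Step 5 then gives $V(\hat x^j)\le\varepsilon_j$. So $\min\{1/\rho_j,V(\hat x^j)\}\to0$ in every case, and (2.6) gives Condition (1). Condition (2) follows from $F_{j+1}(\hat x^{j+1})\le F_{j+1}(\hat x^j)$ and (2.7). Theorem 4.3 now gives $\hat x^j\to x^*$ and (4.3). Applied to the tails of runs, it also gives the finiteness claim.

By Lemma 4.2 and (2.7), the total decrease in stage $j$ satisfies

$$\Delta_j:=F_j(\hat x^{j-1})-F_j(\hat x^j)\to0 .$$

By (2.5), it follows that $\|x^{k+1}-x^k\|\to0$.

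*The inner iterates.* Let $j=j(k)$ be the stage of iteration $k$, and put $\tilde\delta^k=\delta+d_\lambda^k$ with $\delta$ as in Remark 2. Since $d^k_\lambda=DA^\top d^k$, we have $|d^k_{\lambda,i}|\le\sqrt{D_i}\,\theta_k$. So (2.4) and (2.6) give

$$\|\nabla f_v(x^k)+p(x^k,\rho_j,\tilde\delta^k)\|=\|B_kd^k\|\le\frac{\nu_1\theta_k}{\sqrt{\nu_2}},\qquad|\tilde\delta^k_ic_i(x^k)|\le\mu_j+\sqrt{\mu_j}\,\theta_k. \tag{4.4}$$

Suppose that $x^k\to\bar x$ and $\theta_k\to0$ along a subsequence. If $\rho_j\to\infty$, then $\bar x\in\mathcal C(f_v)$ by Theorem 3.2. If $\rho_j$ is eventually equal to $\bar\rho$, pass to a further subsequence with $J(x^k)=J$. Lemma 3.1(i) then gives $\bar x\in\mathcal C(f_v+\bar\rho c_J)$. In both cases $\bar x$ belongs to a fixed finite set $\mathcal E$.

Assume that $x^k\not\to x^*$. Choose $r>0$ such that $\|x^k-x^*\|>2r$ for infinitely many $k$, and such that the shell $r\le\|x-x^*\|\le2r$ misses $\mathcal E$. There is then $\eta>0$ with $\theta_k\ge\eta$ for all large $k$ for which $x^k$ is in the shell.

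Infinitely many stages start inside the shell and reach a point beyond it. The steps tend to zero, so each late stage of this kind takes steps of total length at least $r/2$ from points of the shell. By (2.5), $\Delta_j\ge\sigma\sqrt{\nu_2}\,\eta r/2$ for these stages. This contradicts $\Delta_j\to0$.

*The limit.* Let $\lambda^j$ be the multiplier (2.3) at $\hat x^j$. Then $\nabla f_v(\hat x^j)+A(\hat x^j)\lambda^j\to0$. By (2.6), $\lambda^j_i\to0$ if $c_i(x^*)<0$, and $\rho_j-\lambda^j_i\to0$ if $c_i(x^*)>0$.

Suppose that $x^*$ is feasible. If $\{\lambda^j\}$ has a limit point, we obtain (a). If not, a limit point of $\lambda^j/\|\lambda^j\|$ gives (b).

If $x^*$ is infeasible, then $\rho_j\to\infty$. A limit point $\xi\in[0,1]^m$ of $\lambda^j/\rho_j$ satisfies $A(x^*)\xi=0$, with $\xi_i=1$ where $c_i(x^*)>0$ and $\xi_i=0$ where $c_i(x^*)<0$. This says that $0\in\partial V(x^*)$, which is (c). ∎

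If $\varepsilon_j$, $\mu_j$ and $1/\rho_j$ decrease geometrically, (4.3) gives R-linear convergence of the outer iterates. For the outer iterates, the proof uses only that each stage ends and does not increase $F_j$. Those conclusions therefore hold for any monotone inner solver that terminates, including one with exact Hessians.

## 5. A refined version for every analytic objective

When $f$ is analytic, the linear term can be made to vanish, so that the limit refers to the original problem.

**Algorithm 5.1** *Fix $v\in\mathbb R^n$. Run Algorithm 2.1 with $f(x)+\tau_jv^\top x$ as the objective in stage $j$, where $\tau_j>0$ and*

$$\tau_j\to0,\quad\tau_j\le\kappa\tau_{j+1},\quad\varepsilon_j+\mu_j\ln\rho_j=o(\tau_j),\quad(\mu_j+1/\rho_j)^\gamma=o(\tau_j)\ \text{ for every }\gamma>0. \tag{5.1}$$

For example, one may take $\rho_j=2^j$, $\tau_j=1/j$, and any $\mu_j\le2^{-j}$ and $\varepsilon_j\le2^{-j}$.

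**Theorem 5.2** *Let $f$ and $c$ be analytic. For almost every $v$, every run of Algorithm 5.1 that satisfies Assumption 2.2 converges. Its limit satisfies (a), (b) or (c) for the unperturbed problem (1.1).*

*Proof.* Let $K$ be a ball of integer radius about the origin that contains the run. Since $f$ is analytic, $f(\mathcal C(f))$ is finite. Add the functions $f-\varphi$, for $\varphi\in f(\mathcal C(f))$, to the list (3.4). Lemma 3.1 gives a new partition, which does not depend on $v$. Let $\mathcal C'$ be the set of critical points of $v^\top x$ for this partition. By Lemma 3.3, we may assume, for all such $K$, that $\mathcal C'$ is finite and that $v^\top x$ takes distinct values on it.

*Claim.* Let $x^k\to\bar x$ along a subsequence, and let $j=j(k)$. Suppose that some vectors $\tilde\delta^k$ satisfy

$$\nabla f(x^k)+\tau_jv+p(x^k,\rho_j,\tilde\delta^k)=o(\tau_j),\qquad\tilde\delta^k_ic_i(x^k)=o(\tau_j). \tag{5.2}$$

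Then $\rho_j(V(x^k)-V(\bar x))=o(\tau_j)$, $f(x^k)-f(\bar x)=o(\tau_j)$, and $\bar x\in\mathcal C'$.

Indeed, $\rho_j\to\infty$ by (5.1). Theorem 3.2 gives $\bar x\in\mathcal C(f)$, $V(\bar x)\in\mathcal V$ and $V(x^k)-V(\bar x)=o(1/\rho_j)$. Substituting the last estimate into the right side of (3.5) and using (5.1), we obtain the first assertion.

Now divide (5.2) by $\tau_j$. We get a combination of gradients of functions in the enlarged list that tends to $-v$. Every product of a weight and a function value tends to zero, except possibly $(f(x^k)-f(\bar x))/\tau_j$. By (3.1), this product tends to zero as well. Lemma 3.1(i) then gives $\bar x\in\mathcal C'$, which proves the claim.

The outer iterates satisfy Conditions (1) and (2) for $f$ itself. By Lemma 4.2, $V(\hat x^j)\to V^*$ and $f(\hat x^j)\to f^*$. They also satisfy (5.2), by (2.6). So their limit points lie in $\mathcal C'$, and both $\rho_j(V(\hat x^j)-V^*)$ and $f(\hat x^j)-f^*$ are $o(\tau_j)$. Using (2.7), (5.1) and the bounds on $\rho_j/\rho_{j-1}$ and $\tau_{j-1}/\tau_j$, we find that the decrease in stage $j$ is

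$$0\le\Delta_j=\tau_jv^\top(\hat x^{j-1}-\hat x^j)+o(\tau_j).$$

By Lemma 4.1, $v^\top\hat x^j$ converges. Hence $\hat x^j$ converges to some $x^*\in\mathcal C'$, and $\Delta_j=o(\tau_j)$.

Suppose that $x^k\not\to x^*$, and choose a shell that misses $\mathcal C'$ as in the proof of Theorem 4.4. Estimate (4.4) holds with $\tau_jv$ in place of $v$. Together with the claim, it gives $\theta_k\ge\eta\tau_j$ in the shell for some $\eta>0$ and all large $k$. Crossing the shell then forces $\Delta_j\ge\sigma\sqrt{\nu_2}\,\eta\tau_jr/2$, a contradiction. Finally, the limit is classified as before, because $\tau_jv\to0$. ∎

## 6. Validity of the conditions in other interior point methods

Theorem 4.3 does not depend on the merit function (2.1). We check its conditions for two other types of methods, in both cases with $\rho_j=0$.

**Theorem 6.1** *Let $c$ be analytic and let $\{x^j\}$ be bounded.*

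*(I) (The classical barrier method.) Let $\mu_j\downarrow0$ and $\phi_j=f-\mu_j\sum_i\ln(-c_i)$. Suppose that $c(x^j)<0$, $\nabla\phi_j(x^j)\to0$ and $\phi_{j+1}(x^{j+1})\le\phi_{j+1}(x^j)$. Then Conditions (1) and (2) hold.*

*(II) (Infeasible primal-dual methods.) Suppose that $V(x^j)\to0$, and that there are multipliers with $\nabla f(x^j)+A(x^j)\lambda^j\to0$ and $\lambda^j_ic_i(x^j)\to0$ for all $i$. Then Condition (1) holds.*

*Proof.* For (II), take $\delta^j=\lambda^j$. For (I), Condition (1) holds with $\delta_i^j=-\mu_j/c_i(x^j)$. Let $h=\prod_i(-c_i)$. The vectors $\mu_j\nabla h(x^j)/h(x^j)$ are bounded. So (3.1), for the single function $h$, gives $\mu_j\le Ch(x^j)^\gamma$ whenever $h(x^j)\le\eta$. As $h(x^j)$ is bounded above, $\mu_j\ln h(x^j)\to0$, and hence also $\mu_{j+1}\ln h(x^j)\to0$. The assumed decrease of $\phi_{j+1}$ now gives $f(x^{j+1})\le f(x^j)+o(1)$. ∎

Thus, for analytic constraints and almost every linear term, bounded outer iterates of the barrier method in (I) converge, however $\mu_j$ is reduced. Part (II) applies to the methods of [8, 13] in an outer loop, provided that each subproblem is solved to an approximate KKT point with $\lambda_ic_i=O(\mu_j)$. For almost every linear term, their bounded outer iterates then have finitely many limit points and satisfy (4.2). We do not claim Condition (2) for those methods.

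The complementarity requirement in (II) cannot be dropped. Take the constraints $x_1=0$ and $x_1x_2=0$. Their gradients span $\mathbb R^2$ at $x^j=(1/j,a)$. So for every objective, every feasible point $(0,a)$ is an approximate KKT point in the sense of [1]. Along this sequence, the products of multipliers and constraint values tend to zero only if $a\,\partial_2f(0,a)=0$. The case $a=0$ also shows that $\mathcal C(f_v)$ may contain points that are not critical for $f_v$ on the feasible set.

To summarize, analytic constraints and a generic linear term can replace regularity in proving that bounded interior point iterates converge. They also reduce the Fritz John and infeasible alternatives to finitely many points in each bounded region. We have not shown that the limit is a local minimizer, and we give no bound on the number of iterations in a stage.
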